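# A Short Proof of Generic Well Posedness in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $m\ge n$ and nonzero vectors $b\in\mathbb R^m$, $c\in\mathbb R^n$, and let only the $m\times n$ matrix $A$ vary in the dual programs

$$\mathcal P_A:\begin{cases}\inf cx\\ Ax\ge b\end{cases}\qquad\qquad \mathcal P_A^D:\begin{cases}\sup by\\ A^ty=c,\ y\ge0.\end{cases}$$

A theorem of Lucchetti, Radrizzani and Villa asserts that, within the closure of the solvable problems of rank $n$, the well posed ones form an open dense set whose complement lies in finitely many algebraic surfaces of dimension less than $mn$. We give a short proof, using only the duality theorem and linear algebra, whenever $b$ has a positive coordinate or at most $n$ zero coordinates. This condition is missing from the original statement. We show that the statement is false for every other $b$, and we prove a substitute for that case.

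**Key words:** *linear programming, well posedness, genericity, optimal basis*

**Mathematics Subject Classification:** *90C05, 90C31, 49K40*

## 1 Introduction

Well posedness asks that an optimization problem have exactly one solution, and that nearby problems have nearby solutions. Natural families of problems usually contain members without this property, so one tries to show that such members are rare.

Lucchetti, Radrizzani and Villa [9] studied this question for the pair $\mathcal P_A$, $\mathcal P_A^D$ with $b$ and $c$ fixed. Their parameter space $\mathcal P$ is the closure of the set of rank $n$ matrices making both programs feasible. Their main theorem says that, if $m\ge n$, $b\neq0$ and $c\ne0$, the well posed problems are *generic* in the following sense: they form an open and dense subset of $\mathcal P$, and the rest of $\mathcal P$ is covered by finitely many algebraic surfaces of dimension less than $mn$.

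This statement needs a correction. Take $n=1$, $m=3$, $c=1$ and $b=(0,0,-1)$. For every matrix with positive entries $a_1,a_2,a_3$, the dual solutions fill the segment $\{y\ge0: a_1y_1+a_2y_2=1,\ y_3=0\}$. Thus a whole open set of problems is ill posed. The missing condition is

$$b\text{ has a positive coordinate, or at most } n \text{ zero coordinates.}\tag{H}$$

In [9], a positive coordinate is assumed in Lemma 3.1 but not in the main result. The case $\bar x=0$, at the end of the proof of Theorem 4.4 there, appeals to the dual uniqueness that is to be shown. We prove the theorem for all the data for which it is true.

**Theorem 1.1.** *Let $m\ge n$, $b\ne0$ and $c\ne0$.*

1. *A problem $A\in\mathcal P$ is well posed exactly when $\mathcal P_A$ and $\mathcal P_A^D$ each have a unique solution. The set $S$ of these matrices is open in $\mathbb R^{mn}$.*
2. *If (H) holds, then $S$ is dense in $\mathcal P$, and $\mathcal P\setminus S$ is covered by finitely many algebraic surfaces of dimension less than $mn$.*
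3. *If (H) fails, then $\mathcal P\setminus S$ has nonempty interior in $\mathbb R^{mn}$, so both conclusions of part 2 fail.*

The only earlier proof we know of is the one in [9]. The present proof is simpler in three places.

- *Density* comes from one explicit formula, (3.1), which gives the perturbed matrix together with its solutions. It replaces the successive row modifications of [9, Lemma 3.1] and the three steps of [9, Theorem 3.2].
- *The characterization of uniqueness* needs one auxiliary linear program. It replaces three arguments by contradiction and an appeal to Mangasarian's theorem [10].
- *The algebraic statement* becomes a corollary of density. Since $S$ is a finite union of sets defined by strict polynomial inequalities, every other point of its closure is a zero of one of the polynomials. The three families of determinant conditions in [9, Theorem 4.4] are no longer needed, nor is the argument that they force uniqueness.

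We now turn to related work and to the ideas we borrow. The model for [9] was a theorem on matrix games [1]. Many genericity results let the cost or the right-hand side vary; see for instance [5, 8, 11]. They do not decide what happens for one prescribed pair $(b,c)$, as the example above shows. Stability under perturbations of the left-hand side alone is studied further in [4].

The existence of an optimal basis (Lemma 3.1) is classical; see for instance [6, Proposition 6.3]. The characterization of uniqueness (Theorem 4.1) is also known; see [9, Theorem 4.1] and [13, 14]. Our proof of it specializes the usual argument for the strict complementarity theorem of Goldman and Tucker [7]. We prove both results in full. Removing degeneracy by perturbation goes back to Charnes [2], and doing so through the matrix is the idea of [9, Lemma 3.1]. Sorting the data by optimal basis is standard, and the link between degeneracy and singular submatrices is made quantitative in [3]. Our contribution is formula (3.1), the short route from it to the theorem, and the exact condition (H).

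## 2 The Setting and Notation

Throughout, $m\ge n\geq 1$, and $b\in\mathbb R^m$, $c\in\mathbb R^n$ are fixed and nonzero. Vectors are columns, and $a_i$ is the $i$-th row of $A$. Vector inequalities, including strict ones, hold in every coordinate. For $K\subseteq\{1,\dots,m\}$, we write $A_K$, $b_K$, $y_K$ for the parts indexed by $K$, and $e_K\in\mathbb R^m$ for the indicator vector of $K$. For a given matrix, put

$$I(x)=\{i: a_ix=b_i\},\qquad J(y)=\{i:y_i>0\}.$$

The following is the only result of linear programming that we quote.

**Remark 2.1** (Duality theorem; see [12, Chapter 7]). For programs of the form $\mathcal P_A$, $\mathcal P_A^D$, with arbitrary data of any size:

i) one program has a solution if and only if the other does, and this happens exactly when both are feasible;

ii) feasible vectors $x$ and $y$ are both solutions if and only if they are *complementary*, that is, $J(y)\subseteq I(x)$.

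Let $\mathcal F$ be the set of rank $n$ matrices for which both programs are feasible, so that $\mathcal P=\operatorname{cl}\mathcal F$. Let $S$ be the set of $A\in\mathcal P$ for which each program has exactly one solution. Adding a vector of $\ker A$ to a primal solution gives a primal solution, so $S\subseteq\mathcal F$.

**Definition 2.2** ([9]). A matrix $A\in\mathcal P$ is *well posed* if it belongs to $S$ and its solutions $x,y$ have the following property. Whenever $A^k\to A$ in $\mathcal P$ and $x^k,y^k$ solve the programs of $A^k$, we have $x^k\to x$, $y^k\to y$, $cx^k\to cx$ and $by^k\to by$.

The letter $B$ always denotes an $n$-element subset of $\{1,\dots,m\}$, and $N$ denotes its complement, which may be empty. Define

$$U_B=\{A:\ \det A_B\ne0,\quad (A_B^t)^{-1}c>0,\quad A_NA_B^{-1}b_B>b_N\},\qquad U=\bigcup_BU_B .$$

In other words, $A\in U_B$ if and only if $A_B$ is invertible and there are feasible $x,y$ with $J(y)=B=I(x)$. These vectors are necessarily

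$$x=A_B^{-1}b_B,\qquad y_B=(A_B^t)^{-1}c,\qquad y_N=0.\tag{2.1}$$

Each $U_B$ is open in $\mathbb R^{mn}$ and contained in $\mathcal F$.

## 3 The Structure of $\mathcal P$

The goal of this section is to show that $U$ is dense in $\mathcal P$ under (H). We start with the classical lemma on optimal bases.

**Lemma 3.1.** *For every $A\in\mathcal F$ there are solutions $x,y$ and a set $B$ such that $A_B$ is invertible and $J(y)\subseteq B\subseteq I(x)$.*

*Proof.* Choose solutions $x,y$ that maximize $|I|-|J|$, where $I=I(x)$ and $J=J(y)$. By Remark 2.1, $J\subseteq I$.

Suppose $A_Iu=0$ with $u\ne0$. Since $Au\ne0$, the line $x+\mathbb Ru$ leaves the primal feasible set, at a point whose active set strictly contains $I$. Similarly, suppose $A^tv=0$ with $v\neq0$ supported in $J$. Then the line $y+\mathbb Rv$ leaves the dual feasible set, at a point whose support is strictly contained in $J$. Either move preserves complementarity and so contradicts maximality.

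Hence the rows indexed by $I$ span $\mathbb R^n$, and those indexed by $J$ are independent. Extend the latter to a basis using the former. □

**Theorem 3.2.** *If (H) holds, then $\mathcal P=\operatorname{cl}U$.*

*Proof.* Since $U\subseteq\mathcal F$, it suffices to approximate a given $A\in\mathcal F$ by elements of $U$. Take $x,y,B$ from Lemma 3.1. For small $\varepsilon>0$ the $n\times n$ matrix $R=\mathrm{Id}+\varepsilon\,c\,e_B^tA$ is invertible. Set

$$\tilde A=(A+\varepsilon\,e_Nx^t)R^{-1},\qquad \tilde x=Rx,\qquad \tilde y=y+\varepsilon\|c\|^2e_B.\tag{3.1}$$

Then $\tilde A\to A$ as $\varepsilon\to0$, and $\tilde A_B=A_BR^{-1}$ is invertible. Since $e_N^t\tilde y=0$ and $A^t\tilde y=c+\varepsilon\|c\|^2A^te_B=R^tc$, we have

$$\tilde A^t\tilde y=c,\qquad\qquad \tilde A\tilde x-b=(Ax-b)+\varepsilon\|x\|^2e_N .$$

So $\tilde y$ is dual feasible for $\tilde A$, and $J(\tilde y)=B$ because $c\ne0$. The vector $\tilde A\tilde x-b$ vanishes on $B$, and it is positive on $N$ if $x\ne0$. If $x=0$, then $b\le0$ and $b_B=0$, so (H) gives $b_N<0$, and the vector is again positive on $N$. Thus $\tilde A\in U_B$. □

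## 4 Genericity of Uniqueness

We now identify $U$ with $S$. This step does not use (H).

**Theorem 4.1.** *$S=U$. In particular $S$ is open in $\mathbb R^{mn}$, and on $U_B$ the solutions are given by (2.1).*

*Proof.* Let $A\in U_B$. The vectors $x,y$ of (2.1) are feasible and complementary, so they are solutions. Any primal solution $x'$ is complementary to $y$, so $A_Bx'=b_B$ and $x'=x$. Any dual solution $y'$ is complementary to $x$, so $y'_N=0$, $A_B^ty'_B=c$ and $y'=y$. Hence $A\in S$.

Conversely, let $A\in S$. Take $x,y,B$ from Lemma 3.1, and write $I=I(x)$, $J=J(y)$. If $I=J$, then $A\in U_B$. So suppose there is $k\in I\setminus J$, and consider the program

$$\inf\,(-a_ku)\quad\text{subject to}\quad A_Iu\ge0,\quad -A_Ju\ge0 .$$

If $u$ is feasible here, then for small $\tau>0$ the point $x+\tau u$ is feasible for $\mathcal P_A$ and complementary to $y$. By uniqueness of $x$, the only feasible point is therefore $u=0$, which is then a solution. By Remark 2.1 the dual of this program is feasible. That is,

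$$-a_k^t=A^t(p-q)$$

for some nonnegative $p,q\in\mathbb R^m$, supported in $I$ and $J$ respectively.

The vector $v=e_{\{k\}}+p-q$ satisfies $A^tv=0$ and $v_k\geq1$. It is supported in $I$ and is nonnegative outside $J$. For small $\tau>0$, the vector $y+\tau v$ is thus dual feasible and complementary to $x$. This contradicts the uniqueness of $y$. □

**Theorem 4.2.** *If (H) holds, then $S$ is dense in $\mathcal P$, and $\mathcal P\setminus S$ is covered by the zero sets of finitely many nonzero polynomials in the entries of $A$.*

*Proof.* Density follows from Theorems 3.2 and 4.1. Fix $B$, let $d=\det A_B$, and let $\operatorname{adj}$ denote the adjugate. Let $f_{B,1},\dots,f_{B,m}$ be the coordinates of the two vectors

$$d\,\operatorname{adj}(A_B)^t\,c,\qquad d\,\big(A_N\operatorname{adj}(A_B)\,b_B-d\,b_N\big).$$

These are polynomials in $A$. The two vectors vanish when $d=0$, and otherwise equal $d^2(A_B^t)^{-1}c$ and $d^2(A_NA_B^{-1}b_B-b_N)$. Hence

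$$U_B=\{A: f_{B,i}(A)>0\ \text{ for } i=1,\dots,m\}.$$

Let $A\in\mathcal P\setminus S$. Since $\mathcal P$ is the closure of the finite union $S=\bigcup_B U_B$, we have $A\in(\operatorname{cl}U_B)\setminus U_B$ for some $B$. The numbers $f_{B,i}(A)$ are then all nonnegative but not all positive, so one of them is zero. The corresponding polynomial is not identically zero, because it is positive on the nonempty set $U_B$. □

The zero set of a nonzero polynomial on $\mathbb R^{mn}$ is an algebraic surface of dimension less than $mn$. Part 2 of Theorem 1.1 is therefore proved.

## 5 Well Posedness and the Role of (H)

The next statement, together with Theorem 4.1, gives part 1 of Theorem 1.1.

**Theorem 5.1.** *The well posed matrices are exactly the elements of $S$.*

*Proof.* Well posed matrices lie in $S$ by definition. If $A\in S$, then $A$ lies in one of the open sets $U_B$. On that set the solutions are unique and are given by (2.1). So they depend continuously on the matrix, and so do the values $cx$ and $by$. □

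This completes the proof of the theorem of [9] under (H). It remains to prove part 3 of Theorem 1.1, and we also describe what survives in that case.

Suppose (H) fails, so that $b\le0$ and the set $Z=\{i:b_i=0\}$ has more than $n$ elements. Define the open sets

$$V_B=\{A:\ \det A_B\neq0,\quad (A_B^t)^{-1}c>0\},\qquad V=\bigcup_{B\subseteq Z}V_B .$$

**Theorem 5.2.** *Suppose (H) fails.*

1. *$V$ is a nonempty subset of $\mathcal P\setminus S$. For $A\in V$, the primal program has the unique solution $0$, and the dual program has infinitely many solutions.*
2. *$S\cup V$ is dense in $\mathcal P$, and $\mathcal P\setminus(S\cup V)$ is covered by the zero sets of finitely many nonzero polynomials.*

*Proof.* 1. Let $B\subseteq Z$. Since $c\ne0$, some invertible matrix maps $(1,\dots,1)$ to $c$. Taking it as $A_B^t$ shows that $V_B\neq\emptyset$.

For $A\in V_B$, formula (2.1) gives feasible vectors $x=0$ and $y$ with $J(y)=B\subseteq Z=I(x)$. So $A\in\mathcal F$, and $x,y$ are solutions. Any primal solution $x'$ is complementary to $y$, so $A_Bx'=0$ and $x'=0$. Now pick $k\in Z\setminus B$. Define $v$ by $v_k=1$, $v_B=-(A_B^t)^{-1}a_k^t$, and zero elsewhere. Then $A^tv=0$. For all small $\tau\ge0$, the vector $y+\tau v$ is dual feasible and complementary to $x$, hence a solution.

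2. The proof of Theorem 3.2 used (H) only when $x=0$. In that case $B\subseteq I(0)=Z$, and (3.1) gives $\tilde A\in V_B$. Hence $\mathcal P=\operatorname{cl}(U\cup V)$. Since $V_B=\{A: f_{B,i}(A)>0 \text{ for } i=1,\dots,n\}$, the last paragraph of the proof of Theorem 4.2 applies to the sets $U_B$ together with the sets $V_B$, $B\subseteq Z$. □

## 6 Conclusions

For $m\ge n$ and nonzero $b,c$, the well posed matrices form the union of the sets $U_B$, each defined by $m$ strict polynomial inequalities. Under (H), formula (3.1) moves any solvable matrix of rank $n$ into one of these sets by an arbitrarily small change. Openness, density, the algebraic bound on the complement and the continuity of the solutions all follow from these two facts. The proof also shows that, under (H), at most $m\binom mn$ surfaces of degree at most $2n$ are needed.

Condition (H) is necessary as well as sufficient. When it fails, more than $n$ constraints are active at the feasible point $x=0$, whatever the matrix. The primal solution is then still unique on a generic set, but the dual solution is not.
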